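\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{hyperref}

\newcommand{\VB}{\mathbf{B}}
\newcommand{\VC}{\mathbf{C}}
\newcommand{\VR}{\mathbf{R}}
\newcommand{\VS}{\mathbf{S}}
\newcommand{\VZ}{\mathbf{Z}}
\newcommand{\Dsf}{\mathsf{D}}
\newcommand{\Cw}{\mathcal{W}}
\newcommand{\Cj}{\mathcal{J}}
\newcommand{\Cr}{\mathcal{R}}
\newcommand{\Ck}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epsb}{\bm{\epsilon}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\wsto}{\overset{*}{\rightharpoonup}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
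\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Generic existence, uniqueness and roughness of optimal designs\\
in two-phase elasticity with one load and no regularisation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\textbf{Purpose - }Topological derivatives are used to search for optimal sets,
but without a perimeter term or a filter such sets need not exist. We determine what
happens in two-phase linear elasticity for data which are typical, in the sense of Baire
category, in the energy spaces.\newline
\textbf{Design/methodology/approach - }For generic data the displacements along minimising
sequences converge strongly. The designs may still form laminates which the strain does not
detect. We exclude these with a nuclear norm perturbation and oscillating adjoint states,
or with oscillating loads. Uniqueness follows by comparing the far fields of small
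inclusions.\newline
\textbf{Findings - }Let the difference of the two elasticity tensors be elliptic, or
isotropic and nonzero. For every fixed load and a residual set of targets in $H^1$, the
gradient tracking functional of Baumann and Sturm has a minimiser among measurable sets.
Every minimiser has infinite perimeter in each ball in which the two materials respond
differently to the optimal strain. For strictly ordered self-adjoint tensors which are
isotropic or proportional, the minimiser is unique and attracts all minimising sequences,
outside the region where the choice of material has no effect. For self-adjoint tensors
with elliptic difference, the compliance with a positive volume penalty has a unique
minimiser for a residual set of single loads in the dual of the energy space.\newline
\textbf{Originality/value - }Tartar's generic result for scalar gradient tracking yields a
material density. In elasticity we obtain a set, and we perturb only the target or only the
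load.\newline
\textbf{Keywords - }Topology optimisation, elasticity, existence, Baire category,
topological derivative.\newline
\textbf{Paper type - }Research paper.
\end{abstract}

\tableofcontents

\section{Introduction}

We study whether the model problem of Baumann and Sturm \cite{BS} has a solution. Let
$\Dsf\subset\VR^d$, $d\ge2$, be a bounded Lipschitz domain, let $\Gamma\subset\partial\Dsf$
have positive surface measure, and put
$\Cw:=\{\varphi\in H^1(\Dsf)^d:\varphi|_\Gamma=0\}$. Two materials are described by linear
maps $\VC_1,\VC_2$ on the space $\VS$ of symmetric matrices, with
$\VC_ie:e\ge\alpha|e|^2$ for some $\alpha>0$. A \emph{design} is any measurable set
$\Omega\subset\Dsf$. Its displacement $u_\Omega\in u_D+\Cw$ is defined by
\begin{equation}\label{eq:state}
\int_\Dsf\VC_\Omega\epsb(u_\Omega):\epsb(\varphi)\,dx
=\int_\Dsf f_\Omega\cdot\varphi\,dx+F(\varphi)\quad\text{for all }\varphi\in\Cw .
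\end{equation}
Here $\epsb(u)$ is the symmetric gradient, and $(\VC_\Omega,f_\Omega)$ equals $(\VC_1,f_1)$
in $\Omega$ and $(\VC_2,f_2)$ elsewhere. The data are $u_D,f_1,f_2\in H^1(\Dsf)^d$ and
$F\in\Cw^*$, which includes boundary tractions. We minimise over all designs the functional
\begin{equation}\tag{T}\label{T}
\Cj(\Omega)=\gamma_g\int_\Dsf|\nabla u_\Omega-\nabla u_d|^2dx
+\gamma_f\int_\Dsf f_\Omega\cdot u_\Omega\,dx
+\gamma_m\int_{\Gamma^m}|u_\Omega-u_m|^2dS+\gamma_v|\Omega|,
\end{equation}
where $\gamma_g>0$, $\gamma_f,\gamma_m,\gamma_v\in\VR$, $u_d\in H^1(\Dsf)^d$,
$\Gamma^m\subset\partial\Dsf$ and $u_m\in L_2(\Gamma^m)^d$. For $\gamma_v=0$ this is the
functional of \cite{BS}. We also consider the minimum compliance problem
\begin{equation}\tag{C}\label{C}
\Cj(\Omega)=F(u_\Omega)+\gamma_v|\Omega|,\qquad
u_D=f_1=f_2=0,\quad\gamma_v>0,\quad\VC_1,\VC_2\text{ self-adjoint}.
\end{equation}

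The first and second topological derivatives of \eqref{T} were computed in \cite{BS}, with
$\gamma_g=\gamma_m=0$ in dimension two. Further higher order expansions can be found in
\cite{BGS,St}. These formulas serve to locate an optimal set. However, problems with a
control in the coefficients can fail to have a solution \cite{Mu}, because minimising
sequences develop finer and finer mixtures. The usual remedies change the problem: one
admits composites \cite{KS,Al}, penalises the perimeter \cite{AB,Ar}, or filters the design
\cite{Bo}. Solutions of the unchanged problem are known for special data; see for instance
\cite{GIV}.

The closest earlier result is due to Tartar \cite{Ta}. He studied gradient tracking for two
isotropic conductors and showed that, for a dense $G_\delta$ set of targets, the states
along minimising sequences converge strongly. The limit design is a density, realised by
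layers parallel to the field, and need not be a set. This scalar problem was subsequently
relaxed in \cite{Gr,LV,Pe}. The underlying principle, that a generic linear perturbation
forces the perturbed variable to converge, goes back to \cite{Ba,EL,Ste}. It yields an
optimal set at once if one adds a generic price $\int_\Omega\ell(x)\,dx$ to the cost. A
change of the target or of the load is tested only against the displacement, and then the
principle gives no convergence of the designs.

We close this gap in elasticity. Put $\VB:=\VC_1-\VC_2$. We call $\VB$ \emph{elliptic} if
$\VB(a\odot\xi)\xi\ne0$ for all nonzero $a,\xi\in\VR^d$, where
$a\odot\xi:=\frac12(a\otimes\xi+\xi\otimes a)$. Every definite $\VB$ is elliptic. A set is
\emph{residual} if it contains a dense $G_\delta$ set.

\begin{theorem}\label{thm:T}
Let $\VB$ be elliptic, or isotropic and nonzero. Fix all data in \eqref{T} except $u_d$.
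For a residual set of targets $u_d\in H^1(\Dsf)^d$ the following holds.
\begin{itemize}
\item[(i)] $\Cj$ has a minimiser, and all minimisers have the same displacement $u$. Let
\[
Z:=\{x\in\Dsf:\ |\VB\epsb(u)|+|f_1-f_2|+|\gamma_v|=0\}.
\]
Every minimising sequence $(\Omega_k)$ satisfies $u_{\Omega_k}\to u$ in $H^1$, and along a
subsequence $|(\Omega_k\triangle\Omega)\setminus Z|\to0$ for some minimiser $\Omega$.
\item[(ii)] Every minimiser has infinite perimeter in each ball $Q\subset\Dsf$ in which
$\VB\epsb(u)\not\equiv0$.
\item[(iii)] Suppose in addition that $\VC_1,\VC_2$ are self-adjoint, that $\VB$ is
positive definite, and that $\VC_1,\VC_2$ are both isotropic or are proportional. Then the
minimiser is unique outside $Z$, and the whole sequence in (i) converges.
\end{itemize}
\end{theorem}

On $Z$ the choice of material affects neither the state nor the cost. This set is null if
$\gamma_v\ne0$ or if $f_1\ne f_2$ almost everywhere.

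\begin{theorem}\label{thm:C}
Let $\VB$ be elliptic. For a residual set of loads $F\in\Cw^*$, problem \eqref{C} has a
unique minimiser $\Omega$, and every minimising sequence satisfies
$|\Omega_k\triangle\Omega|\to0$.
\end{theorem}

Both theorems fail for some smooth data (Example~\ref{ex}). Our starting point is the term
$\gamma_g|\omega|^{-1}\int|\nabla U^{(1)}|^2$ in the topological derivative of \cite{BS}.
It shows that \eqref{T} detects the strain fluctuation caused by an inclusion. This
fluctuation vanishes for a layer whose normal lies in the kernel of $\VB\epsb(u)$, and such
layers are the obstacle to existence. They require $\VB\epsb(u)$ to be singular. Singular
matrices are exactly the points at which the nuclear norm is not differentiable, and this
lets us construct targets for which the layers cannot be optimal.

\paragraph{Structure of the paper}
Section~\ref{sec:abs} treats the generic convergence of the states. Section~\ref{sec:state}
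identifies the densities which can arise when the states converge. Section~\ref{sec:adj}
gives optimality conditions for them and extends the first topological derivative of
\cite{BS} to measurable designs. Existence is proved in Section~\ref{sec:ex}, and roughness
and uniqueness in Section~\ref{sec:un}. The Appendix contains an algebraic lemma and two
estimates.

\paragraph{Notation}
We write $g:=f_1-f_2$, $\tau(u):=\VB\epsb(u)$ and $\Phi_\eps(x):=x_0+\eps x$. The acoustic
matrix of a tensor $\VC$ is given by $A_\VC(\xi)a:=\VC(a\odot\xi)\xi$. For $\tau\in\VS$ let
$\kappa(\tau)$ be the least modulus of an eigenvalue, and let $|\tau|_*$ be the sum of the
moduli of the eigenvalues. For $\sigma\in L_2(\Dsf;\VS)$ put
$L_\sigma(\varphi):=\int_\Dsf\sigma:\epsb(\varphi)\,dx$. By Korn's inequality every element
of $\Cw^*$ has this form. The Beppo-Levi space $\dot{BL}$ consists of the vector fields on
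$\VR^d$ with gradient in $L_2$, modulo constants. Test functions are dense in it.

A \emph{density} is a measurable function $\theta:\Dsf\to[0,1]$, and
$G_\theta:=\{0<\theta<1\}$ is its \emph{grey region}. We set $\VC_\theta:=\VC_2+\theta\VB$
and $f_\theta:=f_2+\theta g$, and denote by $u_\theta$ the corresponding solution of
\eqref{eq:state}. Replacing $(u_\Omega,f_\Omega,|\Omega|)$ by $(u,f_\theta,\int\theta)$ in
the cost defines $j(\theta,u)$. In formulas used for both problems we put
$\gamma_g=\gamma_f=\gamma_m=0$ for \eqref{C}.

\section{Abstract setting}\label{sec:abs}

Let $y$ denote the variable datum: $y=u_d\in H^1(\Dsf)^d$ for \eqref{T}, and $y=F\in\Cw^*$
for \eqref{C}. We write $E_\Omega(y)$ for the cost, $u_\Omega(y)$ for the state and
$V(y):=\inf_\Omega E_\Omega(y)$. Each $E_\Omega$ is a quadratic polynomial in $y$ with
coefficients bounded uniformly in $\Omega$. Hence the $E_\Omega$ and $V$ are equi-Lipschitz
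on bounded sets. Differentiating the cost in $y$ gives, in both problems,
\begin{equation}\label{eq:equiv}
c\|u_\Omega(y)-u_{\Omega'}(y)\|_{H^1}\le\|E'_\Omega(y)-E'_{\Omega'}(y)\|
\le C\|u_\Omega(y)-u_{\Omega'}(y)\|_{H^1}.
\end{equation}

\begin{definition}
We call $y$ \emph{regular}, and write $y\in\Cr$, if the states of all minimising sequences
converge in $H^1$ to one limit $u^y$. In this case we put $\tau^y:=\tau(u^y)$, and
$\Theta(y)$ denotes the set of weak-$*$ cluster points of $(\chi_{\Omega_k})$ over all
minimising sequences. We call $y\in\Cr$ \emph{strongly regular} if, for some $c>0$,
\begin{equation}\label{eq:growth}
E_\Omega(y)\ge V(y)+c\|u_\Omega(y)-u^y\|_{H^1}^2\quad\text{for all designs }\Omega .
\end{equation}
\end{definition}

The next lemma is a version of the principle from \cite{Ba,EL,Ste}. We derive it from the
density theorem for proximal subgradients \cite{BP}, \cite[Ch.~1, Thm.~3.1]{CLSW}: if $V$
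is a continuous function on a Hilbert space, then for a dense set of $y$ there are a linear
functional $\zeta$ and a constant $K$ such that $V(y+h)\ge V(y)+\zeta(h)-K\|h\|^2$ for all
small $h$.

\begin{lemma}\label{lma:abs}
\begin{itemize}
\item[(a)] Strongly regular data are dense. This remains true if uniformly bounded
constants depending on $\Omega$ are added to the $E_\Omega$.
\item[(b)] $\Cr$ is a dense $G_\delta$ set.
\item[(c)] If $y_k\to y$ in $\Cr$, then $u^{y_k}\to u^y$ in $H^1$. If also
$\Theta(y_k)\ni\theta_k\wsto\theta$, then $\theta\in\Theta(y)$.
\item[(d)] If $y$ is strongly regular, then $\|u^{y'}-u^y\|_{H^1}\le C\|y'-y\|$ for all
$y'\in\Cr$ near $y$.
\end{itemize}
\end{lemma}

\begin{proof}
ad (a): Let $y,\zeta$ be as in the density theorem. Since
$V(y+h)\le E_\Omega(y)+E'_\Omega(y)h+C\|h\|^2$, we have for small $h$
\[
E_\Omega(y)-V(y)\ge(\zeta-E'_\Omega(y))h-(K+C)\|h\|^2 .
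\]
Take for $h$ a small fixed multiple of the Riesz representative of $\zeta-E'_\Omega(y)$.
This gives $E_\Omega(y)-V(y)\ge c\|E'_\Omega(y)-\zeta\|^2$. By \eqref{eq:equiv}, the states
of all minimising sequences converge to one limit $u^y$, and $\|E'_\Omega(y)-\zeta\|$ is
comparable to $\|u_\Omega(y)-u^y\|_{H^1}$.

ad (b): For $l\ge1$ consider the set of those $y$ for which
$\{u_\Omega(y):E_\Omega(y)<V(y)+\delta\}$ has diameter less than $1/l$ for some $\delta>0$.
It is open, and $\Cr$ is the intersection of these sets. Density follows from (a).

ad (c): Choose $\Omega_k$ far out in a minimising sequence for $y_k$ which generates
$\theta_k$. Then $(\Omega_k)$ is a minimising sequence for $y$.

ad (d): Let $h:=y'-y$, and let $\zeta$ be the limit of $E'_\Omega(y)$ along minimising
sequences for $y$. Then $V(y')\le V(y)+\zeta(h)+C\|h\|^2$. With
$t_\Omega:=\|u_\Omega(y)-u^y\|_{H^1}$, we deduce from \eqref{eq:equiv} and
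\eqref{eq:growth} that
\[
E_\Omega(y')-V(y')\ge ct_\Omega^2-Ct_\Omega\|h\|-C\|h\|^2 .
\]
So $\limsup t_{\Omega_k}\le C\|h\|$ along minimising sequences for $y'$. Finally,
$\|u_\Omega(y')-u_\Omega(y)\|_{H^1}\le C\|h\|$.
\end{proof}

By (c), $\Theta(y)$ is weak-$*$ compact. We shall also use that a real upper semicontinuous
function on the Baire space $\Cr$ is continuous at a residual set of points.

\section{Analysis of the state equation}\label{sec:state}

\subsection{Laminates}

The lamination construction is classical; see \cite{Al}. We include the form we need, in
which all data are merely measurable.

\begin{lemma}\label{lma:osc}
Let $\theta$ be a density, $n$ a measurable field of unit vectors, $a\in L_2(\Dsf)^d$, and
$T\in L_2(\Dsf;\VS)$ with $Tn=0$. There are designs with $\chi_{\Omega_k}\wsto\theta$ and
functions $v_k\wto0$ in $H^1_0(\Dsf)^d$ such that $\phi_k:=\chi_{\Omega_k}-\theta$
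satisfies
\begin{equation}\label{eq:osc}
\nabla v_k-\phi_k\,a\otimes n\to0\ \text{ in }L_2,\qquad L_{\phi_kT}\to0\ \text{ in }\Cw^* .
\end{equation}
If $n$ is constant, \eqref{eq:osc} also holds for $\phi_k=\cos(kn\cdot x)$ with suitable
$v_k\wto0$.
\end{lemma}

\begin{proof}
Suppose first that $\theta$ and $n$ are constant on each of finitely many disjoint cubes,
that $\theta=0$ elsewhere, and that $a,T$ are smooth with compact support in the cubes. On
each cube take $\phi_k=H'(kn\cdot x)$. Here $H=\sin$ in the second case, and in the first
case $H$ is periodic and piecewise affine with slopes in $\{1-\theta,-\theta\}$. Put
$v_k:=k^{-1}H(kn\cdot x)a$. Since $Tn=0$, we have $\Div(\phi_kT)=\phi_k\Div T\wto0$ in
$L_2$, and $L_2$ embeds compactly in $\Cw^*$.

General data are $L_2$ limits of such data. To preserve $Tn=0$, multiply the approximation
of $T$ on both sides by $I-n\otimes n$, using the approximating $n$. Since $|\phi_k|\le1$,
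a diagonal argument finishes the proof.
\end{proof}

For given $(\theta,n)$ and $e\in\VS$ define
\[
\tilde A:=A_{\VC_{1-\theta}}(n),\qquad a(e):=-\tilde A^{-1}(\VB e)n,\qquad
\VC^*e:=\VC_\theta e+\theta(1-\theta)\VB(a(e)\odot n).
\]
The matrix $T(e):=\VB e+\VC_{1-\theta}(a(e)\odot n)$ satisfies $T(e)n=0$, and
\begin{equation}\label{eq:lam}
\VC_\chi\big(e+(\chi-\theta)\,a(e)\odot n\big)=\VC^*e+(\chi-\theta)T(e)
\quad\text{for }\chi\in\{0,1\}.
\end{equation}
Multiply \eqref{eq:lam} by $e+(\chi-\theta)a(e)\odot n$ and average over $\chi=1,0$ with
weights $\theta,1-\theta$. This shows $\VC^*e:e\ge\alpha|e|^2$. Let $u^*$ solve
\eqref{eq:state} with coefficients $(\VC^*,f_\theta)$, and set
\[
\beta(\theta,n):=\int_\Dsf\theta(1-\theta)|a(\epsb(u^*))|^2dx,\qquad
j^*(\theta,n):=j(\theta,u^*)+\gamma_g\beta(\theta,n).
\]

\begin{lemma}\label{lma:lam}
Let $\Omega_k,v_k$ be given by Lemma~\ref{lma:osc} for $a(\epsb(u^*))$ and
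$T(\epsb(u^*))$. Then
\[
u_{\Omega_k}-u^*-v_k\to0\ \text{ in }H^1,\qquad
\|\nabla v_k\|_{L_2}^2\to\beta(\theta,n),\qquad\Cj(\Omega_k)\to j^*(\theta,n).
\]
In particular $j^*(\theta,n)\ge\inf\Cj$.
\end{lemma}

\begin{proof}
By \eqref{eq:osc}, \eqref{eq:lam} and $f_{\Omega_k}\wto f_\theta$ in $L_2$, the function
$u^*+v_k$ solves the state equation for $\Omega_k$ up to a residual tending to zero in
$\Cw^*$. This gives the first limit. The second follows from
$\phi_k^2\wsto\theta(1-\theta)$. The third follows from these two and the compactness of
the embeddings of $H^1(\Dsf)$ in $L_2(\Dsf)$ and $L_2(\partial\Dsf)$.
\end{proof}

\subsection{Limits of designs with convergent states}

Let $Q$ be a ball and let $h\in L_2(Q)$ have mean $h_Q$. There is $v\in H^1_0(Q)^d$ with
$\Div v=h-h_Q$ and $\|\nabla v\|_{L_2}\le C_d\|h-h_Q\|_{L_2}$; see \cite[Thm.~III.3.1]{Ga}.
For invertible $\tau_0\in\VS$, the choice $\varphi=\tau_0^{-1}v$ yields
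\begin{equation}\label{eq:rigid}
\kappa(\tau_0)\|h-h_Q\|_{L_2(Q)}\le C_d\sup\Big\{\int_Qh\,\tau_0:\nabla\varphi\,dx:\
\varphi\in H^1_0(Q)^d,\ \|\nabla\varphi\|_{L_2}\le1\Big\}.
\end{equation}

\begin{lemma}\label{lma:K}
Let $\Ck$ be the set of densities $\theta$ with $\det\tau(u_\theta)=0$ almost everywhere in
$G_\theta$. Then $\theta\in\Ck$ if and only if there are designs with
$\chi_{\Omega_k}\wsto\theta$ whose states converge in $H^1$. The limit of the states is
then $u_\theta$. Consequently, for $y\in\Cr$,
\begin{equation}\label{eq:Theta}
\Theta(y)=\{\theta\in\Ck:\ j(\theta,u_\theta)=V(y)\},\qquad
u_\theta=u^y\ \text{ for all }\theta\in\Theta(y).
\end{equation}
\end{lemma}

\begin{proof}
Write $\tau:=\tau(u_\theta)$. For $\theta\in\Ck$ choose a measurable unit field $n$ with
$\tau n=0$ in $G_\theta$. Then $u^*=u_\theta$ and $\beta(\theta,n)=0$, so
Lemma~\ref{lma:lam} provides the designs.

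Conversely, a strong limit of the states equals $u_\theta$, by passing to the limit in
\eqref{eq:state}. Subtracting the state equations shows $L_{\phi_k\tau}\to0$ in $\Cw^*$ for
$\phi_k:=\chi_{\Omega_k}-\theta$. Apply \eqref{eq:rigid} with $h=\phi_k$, $Q=B_r(x_0)$ and
$\tau_0=\tau(x_0)$, and let $k\to\infty$. We get
\[
\kappa(\tau(x_0))^2\int_Q\theta(1-\theta)\,dx\le C\int_Q|\tau-\tau(x_0)|^2dx .
\]
Dividing by $|Q|$ and letting $r\to0$ at Lebesgue points gives
$\kappa(\tau)^2\theta(1-\theta)=0$ almost everywhere.
\end{proof}

\begin{example}\label{ex}
Let $\Dsf=(0,1)^d$, $\Gamma=\{x_1=0\}$, $\VC_1e=3e$, $\VC_2e=e$, $u_D=f_1=f_2=0$ and
$F(\varphi)=2\int_{\{x_1=1\}}\varphi_1\,dS$. The density $\theta\equiv\frac12$ has the
state $u^\circ=(x_1,0,\dots,0)$ and belongs to $\Ck$. No design has this state, since
otherwise $\int(\chi_\Omega-\frac12)\partial_1\varphi_1\,dx=0$ for all $\varphi\in\Cw$,
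which forces $\chi_\Omega\equiv\frac12$. Thus \eqref{T} has no solution for $u_d=u^\circ$
and $\gamma_f=\gamma_m=\gamma_v=0$. Neither has \eqref{C} for $\gamma_v=2$, because then
$\Cj(\Omega)=3+\int\VC_\Omega\epsb(u_\Omega-u^\circ):\epsb(u_\Omega-u^\circ)\,dx$. In both
cases the datum is strongly regular. So Lemma~\ref{lma:abs} alone does not give existence.
\end{example}

\section{Analysis of the adjoint equation}\label{sec:adj}

\subsection{Optimality conditions in the grey region}

\begin{lemma}\label{lma:opt}
Let $y\in\Cr$, $\theta\in\Theta(y)$, $u=u^y$ and $\tau=\tau^y$. Let $n$ be a measurable
unit field with $\tau n=0$ in $G_\theta$. Define the adjoint state $p\in\Cw$ by
\begin{equation}\label{eq:adj}
\int_\Dsf\VC^*\epsb(\varphi):\epsb(p)\,dx=-\partial_uj(\theta,u)(\varphi)
\quad\text{for all }\varphi\in\Cw .
\end{equation}
Then, almost everywhere in $G_\theta$,
\begin{align}
\tau:\epsb(p)+g\cdot(\gamma_fu-p)+\gamma_v&=0,\label{eq:O1}\\
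\VB(a\odot n):\epsb(p)&=0\quad\text{for all }a\in\tilde A^{-1}\ran\tau .\label{eq:O2}
\end{align}
For \eqref{C}, the first condition reads $\VB\epsb(u):\epsb(u)=\gamma_v$.
\end{lemma}

\begin{proof}
Let $\vartheta$ be a bounded function vanishing outside $\{\delta\le\theta\le1-\delta\}$
for some $\delta>0$, and let $m$ be a bounded vector field. For small $|t|$ put
$\theta_t:=\theta+t\vartheta$ and $n_t:=(n+tm)/|n+tm|$. The tensors $\VC_t^*$ depend
smoothly on $t$ in $L_\infty$, so $t\mapsto j^*(\theta_t,n_t)$ is differentiable. By
Lemma~\ref{lma:lam} and \eqref{eq:Theta}, it has a minimum at $t=0$.

Since $a(\epsb(u))=0$ in $G_\theta$ at $t=0$, we have $\beta(\theta_t,n_t)=O(t^2)$ and
\[
\dot\VC^*\epsb(u)=\vartheta\tau-\theta(1-\theta)\VB\big((\tilde A^{-1}\tau m)\odot n\big),
\]
where the dot denotes the derivative at $t=0$. Differentiating the state equation and
testing with $p$ gives
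\[
0=\frac d{dt}j^*(\theta_t,n_t)\Big|_{t=0}
=\int_\Dsf\dot\VC^*\epsb(u):\epsb(p)+\vartheta\big(g\cdot(\gamma_fu-p)+\gamma_v\big)\,dx .
\]
As $\delta,\vartheta,m$ are arbitrary, \eqref{eq:O1} and \eqref{eq:O2} follow. For
\eqref{C}, the tensor $\VC^*$ is self-adjoint and $p=-u$.
\end{proof}

\subsection{The topological derivative at a measurable design}

By Theorem~\ref{thm:T}(ii) we cannot assume that an optimal design is constant near the
point of perturbation. The first order formula of \cite{BS} nevertheless holds almost
everywhere. We use Delfour's method \cite{De} and work at Lebesgue points, as Wachsmuth
\cite{Wa} does for a scalar equation with $L_2$ tracking.

\begin{proposition}\label{prop:td}
Consider \eqref{T}. Let $\Omega$ be a design, $u=u_\Omega$, $\tau=\tau(u)$, and let $p$
solve \eqref{eq:adj} for $\theta=\chi_\Omega$. For almost every $x_0\in\Dsf$ and every
nonempty bounded open $\omega\subset\VR^d$ the following holds. Put
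$\omega_\eps:=\Phi_\eps(\omega)$, $\Omega_\eps:=\Omega\triangle\omega_\eps$ and
$\varsigma:=1-2\chi_\Omega(x_0)$, and let $U^{(1)}\in\dot{BL}$ solve
\begin{equation}\label{eq:U1}
\int_{\VR^d}\big(\VC_\Omega(x_0)+\varsigma\chi_\omega\VB\big)\epsb(U^{(1)}):\epsb(\varphi)\,dx
=-\varsigma\int_\omega\tau(x_0):\epsb(\varphi)\,dx\quad\text{for all }\varphi\in\dot{BL}.
\end{equation}
Then $(\nabla u_{\Omega_\eps}-\nabla u)\circ\Phi_\eps$, extended by zero, converges to
$\nabla U^{(1)}$ in $L_2(\VR^d)$. Moreover $(\Cj(\Omega_\eps)-\Cj(\Omega))/|\omega_\eps|$
converges to
\begin{align*}
d\Cj(\Omega,\omega)(x_0)={}&\varsigma\big[\tau:\epsb(p)+g\cdot(\gamma_fu-p)+\gamma_v\big](x_0)\\
&+\frac\varsigma{|\omega|}\int_\omega\VB\epsb(U^{(1)}):\epsb(p)(x_0)\,dx
+\frac{\gamma_g}{|\omega|}\int_{\VR^d}|\nabla U^{(1)}|^2dx .
\end{align*}
\end{proposition}

\begin{proof}
Let $x_0$ be an $L_2$ Lebesgue point of $\chi_\Omega,u,p,\nabla u,\nabla p$ and $g$. With
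$w:=u_{\Omega_\eps}-u$ and $h:=\chi_{\Omega_\eps}-\chi_\Omega$ we have
\[
\int_\Dsf\VC_{\Omega_\eps}\epsb(w):\epsb(\varphi)\,dx
=\int_\Dsf h\big(g\cdot\varphi-\tau:\epsb(\varphi)\big)dx\quad\text{for all }\varphi\in\Cw.
\]
The term with $g$ is $o(\eps^{d/2})\|\varphi\|_{H^1}$ by the H\"older and Sobolev
inequalities. Choose a test function $\psi$ with $\|\nabla(U^{(1)}-\psi)\|_{L_2}\le\delta$
and put $\psi_\eps:=\eps\psi\circ\Phi_\eps^{-1}$. Extend $\varphi$ boundedly to
$H^1(\VR^d)^d$, rescale it and insert it in \eqref{eq:U1}. The Lebesgue point property then
gives
\[
\Big|\int_\Dsf\VC_{\Omega_\eps}\epsb(w-\psi_\eps):\epsb(\varphi)\,dx\Big|
\le C(\delta+o(1))\eps^{d/2}\|\varphi\|_{H^1}.
\]
Hence $\|w-\psi_\eps\|_{H^1}\le C(\delta+o(1))\eps^{d/2}$. As $\delta$ is arbitrary, the
gradients converge, and $\|w\|_{L_2(\Dsf)}+\|w\|_{L_2(\partial\Dsf)}=o(\eps^{d/2})$. It
remains to divide by $|\omega_\eps|$ in the identity
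\begin{align*}
\Cj(\Omega_\eps)-\Cj(\Omega)={}&\int_\Dsf h\big[\tau(u+w):\epsb(p)
+g\cdot(\gamma_f(u+w)-p)+\gamma_v\big]dx\\
&+\gamma_g\|\nabla w\|_{L_2(\Dsf)}^2+\gamma_m\|w\|_{L_2(\Gamma^m)}^2,
\end{align*}
which follows by testing \eqref{eq:adj} with $w$ and both state equations with $p$.
\end{proof}

\section{Existence of optimal designs}\label{sec:ex}

\subsection{Gradient tracking}

For $y\in\Cr$ define
\[
\mu(y):=\max_{\theta\in\Theta(y)}\int_\Dsf\theta(1-\theta)\big(|\tau^y|+|g|+|\gamma_v|\big)dx .
\]
The integral is concave in $\theta$, so Lemma~\ref{lma:abs}(c) shows that the maximum
exists and that $\mu$ is upper semicontinuous on $\Cr$.

\begin{proposition}\label{prop:dense}
Under the assumptions of Theorem~\ref{thm:T}, the strongly regular targets $y$ with
$\mu(y)=0$ are dense.
\end{proposition}

\begin{proof}
\emph{Step 1: many targets with the same minimising sequences.}
Fix a target $y_0$ and $\eta>0$. Apply Lemma~\ref{lma:abs}(a) to
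\[
E^\eta_\Omega(y):=E_\Omega(y)-\eta\int_\Dsf|\tau(u_\Omega)|_*\,dx .
\]
We obtain $y_1$ with $\|y_1-y_0\|\le\eta$, a displacement $u$ and $c>0$ such that
\begin{equation}\label{eq:growth2}
E^\eta_\Omega(y_1)\ge\inf_{\Omega'}E^\eta_{\Omega'}(y_1)+c\|u_\Omega-u\|^2_{H^1}
\quad\text{for all }\Omega.
\end{equation}
Let $\tau:=\tau(u)$. Call $\Lambda\in L_\infty(\Dsf;\VS)$ \emph{admissible} if, almost
everywhere, its eigenvalues lie in $[-1,1]$ and $\Lambda:\tau=|\tau|_*$. One such field is
$\Lambda_0:=\operatorname{sign}\tau$, which vanishes on $\ker\tau$. For admissible
$\Lambda$ define $y_\Lambda\in y_1+\Cw$ by
\[
2\gamma_g\int_\Dsf\nabla(y_\Lambda-y_1):\nabla\varphi\,dx
=\eta\int_\Dsf\Lambda:\VB\epsb(\varphi)\,dx\quad\text{for all }\varphi\in\Cw .
\]
Then $\|y_\Lambda-y_0\|\le C\eta$. With a constant $c_\Lambda$ independent of $\Omega$,
\[
E_\Omega(y_\Lambda)=c_\Lambda+E^\eta_\Omega(y_1)
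+\eta\int_\Dsf\big(|\tau(u_\Omega)|_*-\Lambda:\tau(u_\Omega)\big)dx .
\]
The last integral is nonnegative, and it tends to zero when $u_\Omega\to u$. By
\eqref{eq:growth2}, $E_\Omega(y_\Lambda)$ and $E^\eta_\Omega(y_1)$ therefore have the same
minimising sequences. Moreover $y_\Lambda$ is strongly regular with $u^{y_\Lambda}=u$, and
$\Theta:=\Theta(y_\Lambda)$ does not depend on $\Lambda$. It remains to show, for each
$\theta\in\Theta$, that $\tau$, $g$ and $\gamma_v$ vanish almost everywhere in $G_\theta$.

\emph{Step 2: oscillating adjoint states.}
Fix $\theta\in\Theta$ and a field $n$ as in Lemma~\ref{lma:opt}. Let $\Pi(x)$ be the
orthogonal projection onto $\ker\tau(x)$. For $Y_0\in\VS$ with $|Y_0|\le1$ and a unit
vector $\xi$ put
\[
Y:=\Pi Y_0\Pi,\qquad\phi_k:=\cos(k\xi\cdot x),\qquad\Lambda_k:=\Lambda_0+\phi_kY\quad(k\ge1).
\]
All $\Lambda_k$ are admissible. Let $p_k$, $k\ge0$, be the adjoint state \eqref{eq:adj} for
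the target $y_{\Lambda_k}$. Then $q_k:=(p_k-p_0)/\eta$ solves
\[
\int_\Dsf\VC^*\epsb(\varphi):\epsb(q_k)\,dx=\int_\Dsf\phi_k\,\VB^\top Y:\epsb(\varphi)\,dx
\quad\text{for all }\varphi\in\Cw .
\]
Subtracting the optimality conditions for the two targets gives, almost everywhere in
$G_\theta$,
\begin{equation}\label{eq:diff}
\tau:\epsb(q_k)=g\cdot q_k,\qquad
\VB(a\odot n):\epsb(q_k)=0\quad\text{for all }a\in\tilde A^{-1}\ran\tau .
\end{equation}
Set
\begin{equation}\label{eq:z}
z=z(\xi,Y):=A_{\VC^*}(\xi)^{-\top}(\VB^\top Y)\xi .
\end{equation}
The field $T:=(\VC^*)^\top(z\odot\xi)-\VB^\top Y$ satisfies $T\xi=0$. By
Lemma~\ref{lma:osc} and the coercivity of $\VC^*$, we have $q_k\to0$ and
$\nabla q_k-\phi_k\,z\otimes\xi\to0$ in $L_2$. Multiply \eqref{eq:diff} by $\phi_k$ and use
$\phi_k^2\wsto\frac12$. This gives
\begin{equation}\label{eq:orth}
z\cdot\tau\xi=0,\qquad z\cdot\VB(a\odot n)\xi=0\quad\text{for all }a\in\tilde A^{-1}\ran\tau .
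\end{equation}
Let $(\xi,Y_0)$ run through a countable dense set. By continuity and homogeneity, at almost
every point of $G_\theta$ the relations \eqref{eq:orth} hold for all $\xi\ne0$ and all
$Y\in\VS$ with $\tau Y=0$.

\emph{Step 3: $\tau=0$ in $G_\theta$.}
Fix such a point and suppose that $l:=\rk\tau\ge1$.

Let $\VB$ be elliptic. Take a basis $a_1,\dots,a_l$ of $\tilde A^{-1}\ran\tau$ and put
$S_i:=\VB(a_i\odot n)$. The vectors $S_in=A_\VB(n)a_i$ are linearly independent. For
$b\in\ker\tau$, the matrix $Y=b\odot n$ satisfies $\tau Y=0$ and
$(\VB^\top Y)n=A_\VB(n)^\top b$. So for $\xi$ near $n$ the vectors $z(\xi,Y)$ span a space
of dimension at least $d-l$. By \eqref{eq:orth}, $\tau\xi$ then lies in the span of
$S_1\xi,\dots,S_l\xi$. Lemma~\ref{lma:alg} gives $\rk\tau<l$, a contradiction.

Otherwise $\VB e=2\mu_0e+\lambda_0(\operatorname{tr}e)I$ is nonzero and not elliptic, which
implies $\lambda_0\ne0$. For $b\ne0$ and a unit vector $n'\perp b$ we then have
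\begin{equation}\label{eq:iso}
z(b,n'\otimes n')\cdot b=\lambda_0\,b\cdot A_{\VC^*}(b)^{-1}b\ne0 .
\end{equation}
Take $n'=n$, and for $b$ an eigenvector of $\tau$ with nonzero eigenvalue. This contradicts
\eqref{eq:orth}.

\emph{Step 4: $g$ and $\gamma_v$ vanish in $G_\theta$.}
Now \eqref{eq:diff} says that the function $g\cdot q_k\in W^1_1(\Dsf)$ vanishes in
$G_\theta$. Hence so does its gradient, almost everywhere. Since
$\nabla(g\cdot q_k)-\phi_k(g\cdot z)\xi\to0$ in $L_1$, at almost every point of $G_\theta$
we get $g\cdot z(\xi,Y)=0$ for all $\xi\ne0$ and $Y\in\VS$. These vectors $z$ span $\VR^d$:
take $Y=b\odot\xi$ if $\VB$ is elliptic, and use \eqref{eq:iso} otherwise. So $g=0$ in
$G_\theta$. If $|G_\theta|>0$, then \eqref{eq:O1} gives $\gamma_v=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:T}(i)]
The set $\Cr_1:=\{y\in\Cr:\mu(y)=0\}$ is a $G_\delta$ set by upper semicontinuity, and it
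is dense by Proposition~\ref{prop:dense}. Let $y\in\Cr_1$, and take a minimising sequence
with $\chi_{\Omega_k}\wsto\theta$. Then $G_\theta\subset Z$ up to a null set. So the design
$\Omega:=\{\theta=1\}$ has the same state and cost as $\theta$, and it is a minimiser by
\eqref{eq:Theta}. On $\Dsf\setminus Z$ the weak-$*$ limit is a characteristic function,
hence the convergence there is strong in $L_1$. The assertions on the states hold because
$y\in\Cr$.
\end{proof}

\subsection{Compliance}

The compliance is not linear in the load, so Step~1 above is not available. We show instead
that a grey region cannot accommodate a small oscillating load.

\begin{proposition}\label{prop:C}
Under the assumptions of Theorem~\ref{thm:C}, for a residual set of $F\in\Cr$ the set
$\Theta(F)$ consists of characteristic functions.
\end{proposition}

\begin{proof}
By Lemma~\ref{lma:abs}(c), the functions
\[
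\mu(F):=\max_{\theta\in\Theta(F)}\int_\Dsf\theta(1-\theta)\,dx,\qquad
\mu_l(F):=|\{\rk\tau^F\le l\}|\quad(0\le l\le d)
\]
are upper semicontinuous on $\Cr$. Let $F$ be a common point of continuity and suppose that
$\mu(F)>0$. Write $u=u^F$ and $\tau=\tau^F$. The rank is lower semicontinuous, so the
continuity of $\mu_l$ implies
\begin{equation}\label{eq:rank}
|\{\rk\tau^{F'}\le l\}\triangle\{\rk\tau\le l\}|\to0\quad\text{as }F'\to F\text{ in }\Cr .
\end{equation}

\emph{Step 1: the loads.}
On $\Sigma:=\{\tau\ne0,\ \det\tau=0\}$ choose a measurable unit field $n$ with $\tau n=0$.
Put $N:=\VB(n\otimes n)$ on $\Sigma$ and $N:=0$ elsewhere. On $\Sigma$ we have $Nn\ne0$. By
Lemma~\ref{lma:alg} with $l=1$, the polynomial $\xi\mapsto\tau\xi\wedge N\xi$ is nonzero at
every point of $\Sigma$. By Fubini's theorem we can fix a unit vector $\xi$ such that
\begin{equation}\label{eq:indep}
\tau\xi\text{ and }N\xi\text{ are linearly independent almost everywhere in }\Sigma .
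\end{equation}
Let $\phi_k:=\cos(k\xi\cdot x)$ and $\eta_i\searrow0$. Choose $F_{ik}\in\Cr$ with
$\|F_{ik}-F-\eta_iL_{\phi_kN}\|\le\eta_i/k$. Choose $\theta_{ik}\in\Theta(F_{ik})$ attaining
$\mu(F_{ik})$, and let $u_{ik}$ be its state.

For each $i$, a subsequence of $(\theta_{ik},\epsb(u_{ik}),\phi_k)_k$ generates a Young
measure $(\nu^i_x)_{x\in\Dsf}$ in the variables $(\theta,e,\phi)$; see \cite{Bal}. Let
$\langle\cdot\rangle_i$ denote the mean with respect to $\nu_x^i$. Put
$\sigma:=\VC_\theta e$, and for $X\in\{\theta,e,\sigma\}$ put
\[
\bar X_i:=\langle X\rangle_i,\qquad
\hat X_i:=\langle X\phi\rangle_i=\langle(X-\bar X_i)\phi\rangle_i,\qquad
s_i^2:=\langle|e-\bar e_i|^2\rangle_i .
\]
For almost every $x$ there is $a_i\in\VR^d$ with
\begin{equation}\label{eq:hat}
\hat e_i=a_i\odot\xi,\qquad\hat\sigma_i\xi=\tfrac12\eta_iN\xi .
\end{equation}
Indeed, Lemma~\ref{lma:osc} gives $L_{\phi_kT}(u_{ik})\to0$ whenever $T\xi=0$, so
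$\hat e_i$ is orthogonal to all such $T$. The second identity follows by testing the state
equation with the functions $v_k$ of that lemma. In Section~\ref{sec:cacc} we derive from
the minimality of $\theta_{ik}$ the estimate
\begin{equation}\label{eq:cacc}
s_i\le C\big(|\bar\sigma_i-\VC_{\bar\theta_i}\bar e_i|+\kappa(\VB\bar e_i)+\eta_i\big)
\quad\text{almost everywhere},
\end{equation}
where $C$ depends only on the materials.

\emph{Step 2: the grey region persists.}
Along a subsequence $\bar\theta_i\wsto\theta_*$. A diagonal argument and
Lemma~\ref{lma:abs}(c) give $\theta_*\in\Theta(F)$. Since $\mu$ is continuous at $F$,
\[
\int_\Dsf\langle|\theta-\theta_*|^2\rangle_i\,dx
=\int_\Dsf(\bar\theta_i-2\theta_*\bar\theta_i+\theta_*^2)\,dx-\lim_k\mu(F_{ik})
\to\int_\Dsf\theta_*(1-\theta_*)\,dx-\mu(F)\le0 .
\]
So the limit is zero, and $|G_{\theta_*}|>0$. Also $\sup_k\|u_{ik}-u\|_{H^1}\to0$. Using
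\eqref{eq:rank} and passing to a further subsequence, we have for almost every $x$
\begin{equation}\label{eq:conc}
\big\langle|\theta-\theta_*(x)|^2+|e-\epsb(u)(x)|^2\big\rangle_i\to0,\qquad
\nu^i_x\{\rk\VB e\le\rk\tau(x)\}\to1 .
\end{equation}
By Lemma~\ref{lma:opt}, $\theta(1-\theta)(\VB e:e-\gamma_v)=0$ holds $\nu^i_x$-almost
surely. Hence $\nu^i_x\{\VB e:e=\gamma_v\}\to1$ for almost every $x\in G_{\theta_*}$. Since
$\gamma_v>0$, Lemmas~\ref{lma:K} and \ref{lma:opt} also show that almost every such $x$
lies in $\Sigma$. Fix a point $x\in G_{\theta_*}$ with all these properties.

\emph{Step 3: an overdetermined system.}
Write $X\in\VS$ in blocks according to $\VR^d=\ran\tau\oplus\ker\tau$. Near $\tau$ the
Schur complement $\Psi(X):=X_{22}-X_{21}X_{11}^{-1}X_{12}$ is smooth. It satisfies
$\partial\Psi(\tau)X=X_{22}$ and $\kappa(X)\le|\Psi(X)|$, and it vanishes exactly when
$\rk X\le\rk\tau$. Apply Lemma~\ref{lma:prob} to the entries of $\Psi(\VB e)$ and to
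$\VB e:e-\gamma_v$. As $\VB$ is self-adjoint, we obtain
\begin{equation}\label{eq:small}
\kappa(\VB\bar e_i)=o(s_i),\qquad N:\hat e_i=o(s_i),\qquad\tau:\hat e_i=o(s_i).
\end{equation}
Next,
\[
\sigma=\VC_{\bar\theta_i}e+(\theta-\bar\theta_i)\VB\bar e_i+(\theta-\bar\theta_i)\VB(e-\bar e_i).
\]
By \eqref{eq:conc}, the last term is $o(s_i)$ in $L_1(\nu^i_x)$. Thus
$\bar\sigma_i-\VC_{\bar\theta_i}\bar e_i=o(s_i)$, and \eqref{eq:cacc} yields
$s_i=O(\eta_i)$. In particular $a_i=O(\eta_i)$, and \eqref{eq:hat} becomes
\[
A_{\VC_{\bar\theta_i}}(\xi)a_i+\hat\theta_i(\VB\bar e_i)\xi=\tfrac12\eta_iN\xi+o(\eta_i).
\]
Since $(\VB\bar e_i)\xi\to\tau\xi\ne0$, also $\hat\theta_i=O(\eta_i)$. By \eqref{eq:small},
a cluster point $(a,t)$ of $(a_i,\hat\theta_i)/\eta_i$ satisfies
\[
A_{\VC_{\theta_*}}(\xi)a+t\,\tau\xi=\tfrac12N\xi,\qquad a\cdot\tau\xi=a\cdot N\xi=0 .
\]
Multiplying by $a$ gives $a=0$. Then $t\,\tau\xi=\frac12N\xi$, which contradicts
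\eqref{eq:indep}. Hence $\mu(F)=0$.
\end{proof}

\section{Roughness and uniqueness of optimal designs}\label{sec:un}

In problem \eqref{T} we shall use the identity
\begin{equation}\label{eq:shift}
E_\Omega(y+h)=E_\Omega(y)-2\gamma_g\int_\Dsf\nabla(u_\Omega-y):\nabla h\,dx
+\gamma_g\|\nabla h\|_{L_2}^2 .
\end{equation}
A \emph{rational ball} is a ball in $\Dsf$ with rational centre and radius.

\subsection{Infinite perimeter}

\begin{proof}[Proof of Theorem~\ref{thm:T}(ii)]
Fix a rational ball $Q$ and an integer $M\ge1$. Let $\mathcal N$ be the set of $y\in\Cr_1$
such that $\|\tau^y\|_{L_2(Q)}\ge1/M$ and some $\theta\in\Theta(y)$ has total variation at
most $M$ in $Q$. By Lemma~\ref{lma:abs}(c), $\mathcal N$ is closed in $\Cr_1$. There are
countably many such sets, so it suffices to show that $\mathcal N$ has empty interior in
$\Cr_1$. Suppose that it contains all points of $\Cr_1$ within distance $2\eta$ of some
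$y\in\mathcal N$.

Let $\Omega$ be a minimiser for $y$. Choose a ball $Q'\Subset Q$ and a constant unit vector
$n$ with $\tau^yn\not\equiv0$ in $Q'$. For small $t>0$ the density
$\theta_t:=\chi_\Omega+t(1-2\chi_\Omega)\chi_{Q'}$ satisfies
\[
j^*(\theta_t,n)\le V(y)+Ct,\qquad\beta(\theta_t,n)\ge ct,
\]
with $c,C>0$ independent of $t$. Take $\Omega_k,v_k$ from Lemma~\ref{lma:lam}, and choose
$h_k=\eta v_k/\|v_k\|_{H^1}+o(1)$ with $y+h_k\in\Cr_1$. Then $h_k\wto0$ in $H^1$, and
$\nabla h_k\to0$ in $L_2(\Dsf\setminus Q')$. Inserting $\Omega_k$ in \eqref{eq:shift} gives
\begin{equation}\label{eq:gain}
\limsup_k\big(V(y+h_k)-\gamma_g\|\nabla h_k\|^2_{L_2}\big)
\le V(y)+Ct-2\gamma_g\eta\sqrt{ct}<V(y),
\end{equation}
provided that $t$ was fixed small enough.

For large $k$ we have $y+h_k\in\mathcal N$. So along a subsequence there are
$\theta_k\in\Theta(y+h_k)$ which converge in $L_1(Q)$ and whose states have a weak limit
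$\bar u$. Test their state equations with $\zeta^2(u_{\theta_k}-\bar u)$, where
$\zeta\in C_c^\infty(Q)$ equals one on $Q'$. With Korn's inequality this shows
$u_{\theta_k}\to\bar u$ in $H^1(Q')$. Hence
$\int\nabla(u_{\theta_k}-y):\nabla h_k\,dx\to0$. Apply \eqref{eq:shift} along minimising
sequences for $y+h_k$ and use $E_\Omega(y)\ge V(y)$. It follows that the left-hand side of
\eqref{eq:gain} is at least $V(y)$, a contradiction.
\end{proof}

\subsection{Uniqueness}

Two optimal designs for a regular datum have the same displacement, so
Lemma~\ref{lma:abs} does not separate them. We perturb the datum near a point where they
consist of different materials, and show that the two materials cannot respond identically.

\begin{proposition}\label{prop:un}
Under the assumptions of Theorem~\ref{thm:T}(iii) or of Theorem~\ref{thm:C}, for a residual
set of $y\in\Cr$ all elements of $\Theta(y)$ agree almost everywhere in
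$\{\det\tau^y\ne0\}$.
\end{proposition}

\begin{proof}
For each rational ball $Q$ the function
\[
\mu_Q(y):=\max_{\theta,\theta'\in\Theta(y)}\frac1{|Q|}\int_Q(\theta-\theta')\,dx
\]
is upper semicontinuous on $\Cr$. Let $y_0$ be a point of continuity of all $\mu_Q$, put
$\tau:=\tau^{y_0}$, and suppose that the assertion fails at $y_0$. By Lemma~\ref{lma:K}
there are $\theta,\theta'\in\Theta(y_0)$, $\kappa_0>0$ and a set $M$ of positive measure on
which $\theta-\theta'=1$ and $\kappa(\tau)\ge2\kappa_0$.

\emph{Step 1: choice of a point.}
Let $\delta\in(0,\kappa_0)$ be small, depending only on $d$ and $\kappa_0$. By the theorems
of Lebesgue and Egorov, we may shrink $M$ and find $r_0>0$ such that, for $x\in M$ and
$r\le r_0$, we have $B_r(x)\subset\Dsf$ and
\begin{equation}\label{eq:egorov}
\|\tau-\tau(x)\|_{L_2(B_r(x))}+r\|g\|_{L_2(B_r(x))}\le\delta|B_r|^{1/2}.
\end{equation}
Choose a rational ball $Q$ of radius $\rho\le r_0/2$ with $|Q\cap M|>\frac9{10}|Q|$. Then
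$\mu_Q>\frac45$ at $y_0$, and hence on $\Cr\cap O$ for an open neighbourhood $O$ of $y_0$.

Take a strongly regular $y\in O$ close to $y_0$. For \eqref{T}, take it from
Proposition~\ref{prop:dense}, so that it has a minimiser $\Omega$. If $y$ is close enough
to $y_0$, the weak type estimate for the maximal function provides a set of positive
measure of points $x_0\in Q\cap M$ with
\begin{equation}\label{eq:max}
\|\tau^y-\tau\|_{L_2(B_r(x_0))}\le\delta|B_r|^{1/2}\quad\text{for all }r\le r_0 .
\end{equation}
Write the load $F$ belonging to $y$ as $L_{\sigma_F}$. Among these points choose an $L_2$
Lebesgue point $x_0$ of $\tau,\epsb(u^y),f_1,f_2$ and $\sigma_F$. For \eqref{T}, require
also that Proposition~\ref{prop:td} applies to $\Omega$ at $x_0$. Put
$e_0:=\epsb(u^y)(x_0)$ and $\tau_0:=\VB e_0$. Then $|\tau_0-\tau(x_0)|\le\delta$ and
$\kappa(\tau_0)\ge\kappa_0$.

\emph{Step 2: the perturbation.}
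We choose $y_\eps\in\Cr$ of the form
\[
y_\eps=y+\eps\psi\circ\Phi_\eps^{-1}+o(\eps^{d/2})\ \text{ for \eqref{T}},\qquad
y_\eps=y+L_{(\psi\circ\Phi_\eps^{-1})I}+o(\eps^{d/2})\ \text{ for \eqref{C}}.
\]
For \eqref{C}, $\psi\in L_2(\VR^d)$ is a real function with unbounded Fourier transform.
For \eqref{T}, let $\omega$ be the unit ball. Since $\tau_0\ne0$, the solution of
\eqref{eq:U1} has nonzero gradient, and we take $\psi\in C_c^\infty(\VR^d)^d$ with
\begin{equation}\label{eq:psi}
2\gamma_g\int_{\VR^d}\nabla U^{(1)}:\nabla\psi\,dx>|\omega|\,d\Cj(\Omega,\omega)(x_0).
\end{equation}
Write $u_\eps:=u^{y_\eps}$ and $\tau_\eps:=\tau(u_\eps)$. Lemma~\ref{lma:abs}(d) gives
\begin{equation}\label{eq:calm}
\|u_\eps-u^y\|_{H^1}\le C\eps^{d/2}.
\end{equation}
So along a sequence $\eps\to0$, the fields $(\nabla u_\eps-\nabla u^y)\circ\Phi_\eps$,
extended by zero, converge weakly in $L_2(\VR^d)$ to $\nabla U$ for some $U\in\dot{BL}$.

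For \eqref{T} we have $\nabla U\ne0$. To see this, use \eqref{eq:shift} with $h=y_\eps-y$
to compare a minimising sequence for $y_\eps$ with the design $\Omega\triangle\omega_\eps$.
Dividing by $\eps^d$ and using Proposition~\ref{prop:td} and \eqref{eq:psi}, we get
\[
-2\gamma_g\int_{\VR^d}\nabla U:\nabla\psi\,dx\le|\omega|\,d\Cj(\Omega,\omega)(x_0)
-2\gamma_g\int_{\VR^d}\nabla U^{(1)}:\nabla\psi\,dx<0 .
\]

\emph{Step 3: the two designs differ down to scale $\eps$.}
For small $\eps$ we have $y_\eps\in O$. So there are
$\theta_\eps,\theta'_\eps\in\Theta(y_\eps)$ such that $h_\eps:=\theta_\eps-\theta_\eps'$
has mean greater than $\frac45$ on $Q$. Both have the state $u_\eps$, so
\[
\int_\Dsf h_\eps\tau_\eps:\nabla\varphi\,dx=\int_\Dsf h_\eps g\cdot\varphi\,dx
\quad\text{for all }\varphi\in\Cw .
\]
By Lemma~\ref{lma:K}, $h_\eps$ is an integer wherever $|\tau_\eps-\tau_0|<\kappa_0$. Hence
$\dist(h_\eps,\VZ)\le|\tau_\eps-\tau_0|/\kappa_0$. Together with \eqref{eq:rigid}, this
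yields for each $r\le r_0$ an integer $l(r)$ with
\begin{equation}\label{eq:spin}
\|h_\eps-l(r)\|_{L_2(B_r(x_0))}\le\frac{C_d}{\kappa_0}
\big(\|\tau_\eps-\tau_0\|_{L_2(B_r(x_0))}+r\|g\|_{L_2(B_r(x_0))}\big).
\end{equation}
By \eqref{eq:egorov}, \eqref{eq:max} and \eqref{eq:calm}, there is $R_0$ independent of
$\eps$ such that the right-hand side is at most $4C_d\delta\kappa_0^{-1}|B_r|^{1/2}$ for
$R_0\eps\le r\le2\rho$. The mean of $h_\eps$ on $B_r(x_0)$ is continuous in $r$. So for
small $\delta$ the integer $l(r)$ is constant on this interval. It equals one, because
$Q\subset B_{2\rho}(x_0)$ and the mean on $Q$ exceeds $\frac45$.

Now take $r=R\eps$ with $R\ge R_0$ in \eqref{eq:spin}. Using \eqref{eq:calm}, the Lebesgue
point property and Chebyshev's inequality, we find
\begin{equation}\label{eq:finite}
\limsup_{\eps\to0}|\{x\in B_R(0):\ h_\eps\circ\Phi_\eps(x)\ne1\}|\le C,
\end{equation}
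with $C$ independent of $R$. Along a subsequence let $\pi$ and $\pi'$ be the weak limits in
$L_{2,\mathrm{loc}}$ of $((1-\theta_\eps)\tau_\eps)\circ\Phi_\eps$ and
$(\theta'_\eps\tau_\eps)\circ\Phi_\eps$. Both fields vanish where
$h_\eps\circ\Phi_\eps=1$. So \eqref{eq:calm} and \eqref{eq:finite} imply
$\pi,\pi'\in L_1\cap L_2(\VR^d;\VS)$.

Put $e:=e_0+\epsb(U)$. The rescaled stresses of $\theta_\eps$ and $\theta'_\eps$ converge
weakly to $\sigma:=\VC_1e-\pi$ and $\sigma':=\VC_2e+\pi'$. By the state equation and the
choice of $x_0$, their divergences converge strongly in $H^{-1}_{\mathrm{loc}}$. The limit
is $0$ for \eqref{T} and $\nabla\psi$ for \eqref{C}. In the rest of the proof a hat denotes
the Fourier transform, and we write $\widehat{\nabla U}(\xi)=b(\xi)\otimes\xi$.

\emph{Step 4: contradiction for \eqref{C}.}
The limit equations read
\[
A_{\VC_1}(\xi)b-\hat\pi\xi=\hat\psi\,\xi=A_{\VC_2}(\xi)b+\hat\pi'\xi .
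\]
Thus $A_\VB(\xi)b=(\hat\pi+\hat\pi')\xi$. Since $\VB$ is elliptic and $\hat\pi,\hat\pi'$
are bounded, $|b||\xi|$ is bounded. Then $\hat\psi$ is bounded, contrary to its choice.

\emph{Step 5: contradiction for \eqref{T}.}
Now $A_{\VC_1}(\xi)^{-1}\hat\pi\xi=b=-A_{\VC_2}(\xi)^{-1}\hat\pi'\xi$. Let $\xi\to0$ along
rays. The total polarisations $P:=\int\pi\,dx$ and $P':=\int\pi'\,dx$ satisfy
\[
A_{\VC_1}(\xi)^{-1}P\xi=-A_{\VC_2}(\xi)^{-1}P'\xi\quad\text{for all }\xi\ne0 .
\]
It follows that $P'=-tP$ for some $t>0$. For proportional tensors this is immediate. For
isotropic tensors with Lam\'e constants $\lambda_i,\mu_i$, multiply by $\xi$ and use
$A_{\VC_i}(\xi)\xi=(\lambda_i+2\mu_i)|\xi|^2\xi$.

By the div-curl lemma \cite{Mu2}, the products of the rescaled stresses and strains
converge to $\sigma:e$ and $\sigma':e$ in the sense of distributions. Since
$\VC_2\le\VC_\theta\le\VC_1$, weak lower semicontinuity gives, almost everywhere,
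$\sigma:e\ge\VC_1^{-1}\sigma:\sigma$ and $\sigma':e\ge\VC_2e:e$. Equivalently,
\[
\pi:e\ge\VC_1^{-1}\pi:\pi,\qquad\pi':e\ge0 .
\]
Testing the limit equations with $U$ gives
\[
\int\pi:\epsb(U)\,dx=\int\VC_1\epsb(U):\epsb(U)\,dx,\qquad
\int\pi':\epsb(U)\,dx=-\int\VC_2\epsb(U):\epsb(U)\,dx .
\]
Integrating the two inequalities over $\VR^d$, we obtain
\[
P:e_0\ge\int\VC_1^{-1}\big(\pi-\VC_1\epsb(U)\big):\big(\pi-\VC_1\epsb(U)\big)dx\ge0,\qquad
P':e_0\ge\int\VC_2\epsb(U):\epsb(U)\,dx .
\]
As $P'=-tP$, we conclude that $\epsb(U)=0$. Since $\nabla U\in L_2(\VR^d)$, this means
$\nabla U=0$, which contradicts Step~2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:T}(iii) and Theorem~\ref{thm:C}]
Intersect the residual set of Proposition~\ref{prop:un} with $\Cr_1$ for \eqref{T}, and
with the residual set of Proposition~\ref{prop:C} for \eqref{C}. For \eqref{C} put
$Z:=\emptyset$. Let $y$ lie in this intersection and let $\theta,\theta'\in\Theta(y)$. For
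a fixed displacement, the state equation and the cost are affine in the density. So
$\frac12(\theta+\theta')$ has the state $u^y$ and the cost $V(y)$. It belongs to $\Ck$ by
Proposition~\ref{prop:un}, and hence to $\Theta(y)$ by \eqref{eq:Theta}. It therefore takes
only the values $0$ and $1$ outside $Z$, which forces $\theta=\theta'$ there. Thus all
elements of $\Theta(y)$ agree outside $Z$ with the characteristic function of one
minimiser, and every minimising sequence converges to it in $L_1(\Dsf\setminus Z)$.
\end{proof}

\begin{remark}
The cost is continuous under $L_1$ convergence of designs, and finite unions of cubes are
dense among designs. Hence minimisers of $\Cj+t\operatorname{Per}$ form a minimising
sequence as $t\searrow0$. So do minimisers over unions of grid cells, with the state
equation solved exactly, as the mesh size tends to zero. For the generic data of
Theorem~\ref{thm:T}(iii) and Theorem~\ref{thm:C}, both approximations thus converge outside
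$Z$ to the same set. In problem \eqref{T} their perimeters tend to infinity in every ball
in which $\VB\epsb(u)\not\equiv0$, provided that $Z$ is null.
\end{remark}

\section{Conclusion}

Under the stated conditions on the materials, two-phase optimal design in linear elasticity
needs neither relaxation nor regularisation for generic targets or, in the case of
compliance, for generic single loads. For gradient tracking the optimal sets have infinite
perimeter wherever $\VB\epsb(u)\not\equiv0$. Expansions which assume a homogeneous
neighbourhood of the inclusion, such as those of \cite{BS}, do not apply there. The first
topological derivative still exists almost everywhere by Proposition~\ref{prop:td}, and at
a minimiser it is nonnegative for every inclusion shape.

Genericity refers to the topologies of $H^1$ and $\Cw^*$, and the theorems say nothing
about a prescribed smooth datum. We have not treated voids, volume constraints, or
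uniqueness in \eqref{T} beyond the materials of Theorem~\ref{thm:T}(iii). The proof of
Theorem~\ref{thm:T}(i) does not cover Tartar's scalar problem, in which a layer parallel to
the field exists for every value of the gradient.

\section{Appendix}

\subsection{An algebraic lemma}

\begin{lemma}\label{lma:alg}
Let $l\ge1$, $\tau,S_1,\dots,S_l\in\VS$ and $n\in\VR^d$. Suppose that $\tau n=0$, that
$S_1n,\dots,S_ln$ are linearly independent, and that $\tau\xi$ lies in the span of
$S_1\xi,\dots,S_l\xi$ for all $\xi$ near $n$. Then $\rk\tau<l$.
\end{lemma}

\begin{proof}
Near $n$ we have $\tau\xi=\sum_ic_i(\xi)S_i\xi$ with smooth functions $c_i$ and $c_i(n)=0$.
The symmetric matrix $X(\xi):=\tau-\sum_ic_i(\xi)S_i$ satisfies $X(\xi)\xi=0$.
Differentiating this identity gives
\[
X(\xi)=\sum_iS_i\xi\otimes\nabla c_i(\xi).
\]
Suppose that $\rk\tau\ge l$. Then $\rk X(\xi)\ge l$ near $n$, so the range of $X(\xi)$
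equals the span of the $S_i\xi$. By symmetry this range is orthogonal to $\xi$. Hence
$\xi\cdot S_i\xi=0$ on an open set, so $S_i=0$, a contradiction.
\end{proof}

\subsection{Measures concentrating on a level set}

\begin{lemma}\label{lma:prob}
Let $\nu_i$ be probability measures on $\VS$ with means $\bar e_i$ and variances $s_i^2$,
and suppose that $\int|e-e_0|^2d\nu_i\to0$. Let $\Psi$ be a real $C^1$ function near $e_0$
with $\nu_i\{\Psi=0\}\to1$. Then
\[
|\Psi(\bar e_i)|+\int|\partial\Psi(e_0)(e-\bar e_i)|\,d\nu_i\le o(1)\,s_i .
\]
\end{lemma}

\begin{proof}
Choose $\rho_i\to0$ such that $M_i:=\{\Psi=0,\ |e-e_0|\le\rho_i\}$ satisfies
$\nu_i(M_i)\to1$. The function $\ell_i(e):=\partial\Psi(e_0)(e-\bar e_i)$ has mean zero. By
the Cauchy-Schwarz inequality, the integral of $|\ell_i|$ over the complement of $M_i$ is
$o(1)s_i$. On $M_i$ we have, uniformly,
\[
\ell_i(e)=-\Psi(\bar e_i)+o(1)|e-\bar e_i| .
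\]
Integrating this over $M_i$ gives $\Psi(\bar e_i)=o(1)s_i$. Integrating its modulus then
gives the bound for $\int|\ell_i|\,d\nu_i$.
\end{proof}

\subsection{Derivation of the estimate \eqref{eq:cacc}}\label{sec:cacc}

We first show that in problem \eqref{C}, for every density $\theta$ and all
$\sigma,e\in L_2(\Dsf;\VS)$,
\begin{equation}\label{eq:upper}
V(L_\sigma)\le\int_\Dsf2\sigma:e-\VC_\theta e:e+\gamma_v\theta
+\alpha^{-1}\big(|\sigma-\VC_\theta e|^2+\theta(1-\theta)\kappa(\VB e)^2\big)\,dx .
\end{equation}
Let $n$ be a measurable unit eigenvector field of $\VB e$ for an eigenvalue $\lambda$ of
least modulus, and put $T:=\VB e-\lambda\,n\otimes n$. Take $\Omega_k$ from
Lemma~\ref{lma:osc} and set $\tilde\sigma_k:=\sigma+(\chi_{\Omega_k}-\theta)T$. Then
$L_{\tilde\sigma_k}\to L_\sigma$. By the principle of minimum complementary energy, the
compliance of $\Omega_k$ under the load $L_{\tilde\sigma_k}$ is at most
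\[
\int_\Dsf\VC_{\Omega_k}^{-1}\tilde\sigma_k:\tilde\sigma_k\,dx
=\int_\Dsf2\tilde\sigma_k:e-\VC_{\Omega_k}e:e+\VC_{\Omega_k}^{-1}R_k:R_k\,dx,
\]
where $R_k:=\sigma-\VC_\theta e-(\chi_{\Omega_k}-\theta)\lambda\,n\otimes n$. Letting
$k\to\infty$ proves \eqref{eq:upper}.

Now fix $i$ in the proof of Proposition~\ref{prop:C} and omit it from the notation. Put
$e_k:=\epsb(u_k)$, $\sigma_k:=\VC_{\theta_k}e_k$ and
$X_k:=\sigma_k-\bar\sigma-\eta\phi_kN$. We have $L_{\sigma_k}=F_k$ and $L_{\bar\sigma}=F$.
Hence $X_k\wto0$ in $L_2$ and $L_{X_k}\to0$ in $\Cw^*$. By the product rule and Rellich's
theorem, also $L_{\zeta X_k}\to0$ for every $\zeta\in C_c^\infty(\Dsf)$.

Pass to a subsequence along which $|X_k|^2dx$ converges weakly-$*$ to a measure. Let
$Q\Subset\Dsf$ be a ball whose boundary is not charged by this measure. For each centre
this excludes only countably many radii. Approximating $\chi_Q$ by cut-off functions gives
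$L_{\chi_QX_k}\to0$.

Apply \eqref{eq:upper} to the triple which equals $(\theta_k,\sigma_k,e_k)$ outside $Q$ and
$(\bar\theta,\bar\sigma+\eta\phi_kN,\bar e)$ in $Q$. Its load is $F_k-L_{\chi_QX_k}$. So
the left-hand side of \eqref{eq:upper} equals
\[
V(F_k)+o(1)=\int_\Dsf\VC_{\theta_k}e_k:e_k+\gamma_v\theta_k\,dx+o(1).
\]
Outside $Q$ the integrands on the two sides coincide, because $\theta_k\in\Ck$. In $Q$ we
use
\[
\VC_{\theta_k}e_k:e_k\ge2\sigma_k:\bar e-\VC_{\theta_k}\bar e:\bar e+\alpha|e_k-\bar e|^2
\]
and $\liminf_k\int_Q|e_k-\bar e|^2dx\ge\int_Qs^2dx$. Letting $k\to\infty$, we obtain
\[
\alpha^2\int_Qs^2dx\le\int_Q|\bar\sigma-\VC_{\bar\theta}\bar e|^2
+\tfrac12\eta^2|N|^2+\tfrac14\kappa(\VB\bar e)^2\,dx .
\]
Lebesgue's differentiation theorem now gives \eqref{eq:cacc}.

\end{document}
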